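\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Czp}{\mathbb C_0^+}
\newcommand{\DD}{\mathbb D}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}

\title[Exponentially Small Robustness Margins]{Exponentially Small Robustness Margins for Linear Feedback Stabilization of Taylor--Couette Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

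\begin{document}

\begin{abstract}
Robust controllers for incompressible flows compensate linearization errors that are small enough. We show that this can mean exponentially small in the Reynolds number. We consider three-dimensional, axially periodic, Rayleigh-unstable Taylor--Couette flow with radius ratio at most $0.85$ and a resting or co-rotating outer cylinder, and we fix finitely many actuators and sensors. For an open and dense set of these and for large $R$, the Reynolds numbers in $[R,2R]$ at which a linear time-invariant controller stabilizes the linearized flow lie in a bounded number of intervals of length $e^{-cR}$. At all others, the closed loop has more than $cR$ unstable poles. The constants do not depend on the controller, which may have any order and gain. If the actuators or the sensors involve only finitely many azimuthal modes, then without any genericity assumption the stabilized set has measure at most $e^{-c\sqrt R}$. The effect occurs even in setups that can be stabilized at almost every single Reynolds number.
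\end{abstract}

\maketitle

\section{Introduction}

The usual way to stabilize a steady state of the Navier--Stokes equations is to design a controller for the \emph{Oseen} linearization; see \cite{Ray06} for fundamental results and \cite{Krs26,XiaXZ26} for recent designs. The steady state is never known exactly, and observer-based controllers come without guaranteed margins \cite{Doy78}. For a two-dimensional setup, Heiland \cite{Hei19} showed that an error in the linearization point perturbs the coprime factors of the plant by an amount that vanishes with the error. An $H_\infty$-robust controller therefore works once the linearization is accurate enough, and \cite{BenHW21} builds a numerical method on this fact. These results leave open how accurate that is.

In this paper we study this question for large Reynolds numbers. It is not enough to estimate the coprime factor margin. That margin guards against all dynamic perturbations of a given size, whereas a linearization error is a very particular perturbation, which a tailored controller might handle much better. We therefore admit all linear time-invariant controllers and only a single real uncertain parameter.

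We consider the flow between two rotating cylinders, with a fixed finite set of actuators and sensors (Section \ref{sec-setup}). The uncertain parameter is the speed $R$ of the cylinders, which is the Reynolds number. Thus, both the presumed and the actual linearization point are exact steady states of the unforced equations. For a range of geometries that includes a resting outer cylinder and radius ratios up to $0.85$ (Assumption \ref{ass}), we show that a number of unstable eigenvalues proportional to $R$ condenses on a real segment (Section \ref{sec-spectrum}). Off this segment, the rescaled transfer function stays bounded (Section \ref{sec-transfer}). By potential theory, these two facts obstruct simultaneous stabilization (Section \ref{sec-simult}).

The main result is Theorem \ref{thm-main}. For generic actuators and sensors and for large $R$, any one controller stabilizes the Oseen system only in a bounded number of windows of length $e^{-cR}$ within $[R,2R]$. Outside these windows, the closed loop has more than $cR$ poles whose growth rate exceeds any prescribed fraction of the maximal Rayleigh growth rate. If the actuators or the sensors have finitely many azimuthal modes, no genericity is needed. The windows then have total length at most $e^{-c\sqrt R}$, and the tolerated error is below $e^{-cR}$ except on a set of Reynolds numbers of finite measure. In these cases, the number of correct digits of the steady state that is needed to guarantee stability grows at least linearly with the Reynolds number.

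For flows, related effects have been studied numerically. Lauga and Bewley \cite{LauB03} observed, in a Ginzburg--Landau model with one actuator, that the control authority over some unstable modes becomes exponentially small, and they related the resulting limit on the Reynolds number to finite precision arithmetic. In \cite{JonHKMS15}, the $\nu$-gap is used to certify a controller over a range of Reynolds numbers.

For finite-dimensional systems, limitations due to unstable poles \cite{FreL85} and the function theoretic treatment of uncertain gains \cite{Tan80} and of simultaneous stabilization \cite{Blo94,BloGMR94} are classical. In discrete time, \cite{ZenLDOS23} constructs pairs of systems that are exponentially close in terms of their dimension and have no common stabilizing static state feedback, and \cite{ShaHW26} shows that a compact family may require nonlinear dynamic feedback. The mechanism behind our Lemmas \ref{lem-limit} and \ref{lem-mass} is due to Eremenko and Sodin \cite{EreS92,Ere02}, who developed it for the value distribution of holomorphic curves.

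Our contribution has two parts. First, we use that mechanism to derive an obstruction to the simultaneous stabilization of multivariable plants with condensing poles. Second, we verify its hypotheses for the three-dimensional Navier--Stokes equations with no-slip walls. We know of no earlier exponential upper bound on the tolerable linearization error of a flow that holds for all linear time-invariant controllers. We also show that the effect is not due to a lack of stabilizability (Proposition \ref{prop-stabilizable}).

\section{Problem Setup}\label{sec-setup}

\subsection{The System Equations}
In cylindrical coordinates $(r,\varphi,z)$, let $\Omega$ be the domain $\eta<r<1$, $z\in\mathbb R/L\mathbb Z$, where $0<\eta<1$. The viscosity is one, and the inner and outer cylinders rotate with angular velocities $R$ and $\mu R$. The \emph{Couette flow}
\[
v_\infty=R\,r\omega(r)e_\varphi,\qquad \omega(r)=\frac{\mu+a}{r^2}-a,\qquad a=\frac{\eta^2-\mu}{1-\eta^2},
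\]
is a steady solution of the Navier--Stokes equations with no-slip conditions. We keep $\eta$, $\mu$ and $L$ fixed, subject to the following standing assumption.

\begin{ass}\label{ass}
It holds that $0\le\mu<\eta^2$ and $a\le 11/4$.
\end{ass}

The inequality $\mu<\eta^2$ is Rayleigh's criterion for instability \cite{DraR81}. The bound on $a$ is automatic if $\eta\le0.85$. We have $0<\omega<1$ in $\Omega$, and the local Rayleigh growth rate $2\sqrt{a\omega}$ has the supremum
\[
\sigma:=2\sqrt a.
\]

For real actuator shapes $g_1,\dots,g_m$ and sensor shapes $\tilde g_1,\dots,\tilde g_k$ in $L^2(\Omega;\mathbb R^3)$, the linearization about $v_\infty$ reads
\begin{equation}\label{eq-oseen}
\dot v=\Delta v+R(-\omega\partial_\varphi v+Mv)-\nabla p+\sum_jg_ju_j,\qquad y_i=\int_\Omega v\cdot\tilde g_i,
\end{equation}
with $\dive v=0$ and $v|_{\partial\Omega}=0$. Here $\partial_\varphi$ acts on the cylindrical components, and
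\[
Mv=2\omega v_\varphi e_r+2av_re_\varphi,\qquad |Mv|\le6|v|.
\]

\subsection{Notation and Basic Definitions}
Let $V^0$ be the space of complex, divergence free $L^2$ fields with zero normal trace, let $V^1=V^0\cap H^1_0$, let $\Pi$ be the orthogonal projector onto $V^0$, and let $S=-\Pi\Delta$ be the Stokes operator. With the linearized Euler operator $Ev=\Pi(-\omega\partial_\varphi v+Mv)$, system \eqref{eq-oseen} becomes
\[
\dot v=A_Rv+Bu,\quad y=Cv,\qquad A_R=-S+RE,
\]
with bounded $B$ and $C$, as in \cite{Hei19}. The operator $A_R$ generates an analytic semigroup and has compact resolvent. The transfer function is $G(s,R)=C(s-A_R)^{-1}B$.

We write $V^0=\bigoplus_{l\in\mathbb Z}V_l$, where $\partial_\varphi=il$ on $V_l$. These spaces reduce $S$ and $E$. We have $\|E|_{V_l}\|\le|l|+6$ and $\re(Ev,v)\le6\|v\|^2$. Throughout, $\nu=1/R$, and $\zeta=s/R$ is the rescaled frequency, so that $s-A_R=R(\zeta+\nu S-E)$.

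Eigenvalues are counted with algebraic multiplicity unless stated otherwise. The open right half plane is $\Czp$, and $\DD(\zeta,r)$ is an open disc. The letter $c$, with or without a subscript, denotes a positive constant. Such constants and those in $O(\cdot)$ depend neither on $R$ nor on the controller.

\subsection{Controllers}
A \emph{controller} $K$ is a relation $X(s)\hat u=Y(s)\hat y$, where $X$ and $Y$ are holomorphic on $\Czp$ with values in $\mathbb C^{m\times m}$ and $\mathbb C^{m\times k}$. This covers all finite-dimensional linear time-invariant controllers and all those with a coprime factorization over $H_\infty$; see \cite{CurZ95}. Put
\[
h(s,R)=\det\bigl(X(s)-Y(s)G(s,R)\bigr).
\]
As usual, the multiplicity of $s\in\Czp$ as a \emph{closed-loop pole} is its multiplicity as an eigenvalue of $A_R$ plus the order of $h(\cdot,R)$ at $s$, where a pole of $h$ has negative order. This number is nonnegative, since the order of a pole of any minor of $G$ is at most the multiplicity of the eigenvalue. If $h(\cdot,R)\equiv0$, we count infinitely many poles. For a coprime factorization of a finite-dimensional controller, these poles are eigenvalues of the closed-loop generator. A stabilizing controller leaves no closed-loop pole in $\Czp$, and this is the only consequence of stability that we use.

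\section{Spectrum of the Oseen Operator}\label{sec-spectrum}

The operators $\zeta+\nu S-E$ are Fredholm of index zero, so that a priori estimates imply invertibility. We first show that the non-axisymmetric modes stay away from the real axis near $\sigma$.

\begin{lem}\label{lem-nonaxi}
There are $\sigma_0\in(0,\sigma)$ and $\psi\in(0,\pi/2)$ such that, for $l\ne0$ and $\nu>0$,
\[
\|(\zeta+\nu S-E)^{-1}|_{V_l}\|\le\bigl((\re\zeta-\sigma_0)\cos\psi-|\im\zeta|\sin\psi\bigr)^{-1}
\]
in the sector $\Sigma$ where the expression in brackets is positive.
\end{lem}

\begin{proof}
By complex conjugation we may assume $l\ge1$. With $w=v_\varphi\bar v_r$ we have $Mv\cdot\bar v=2\omega w+2a\bar w$ and $2|w|\le|v|^2$. Hence
\[
\re\bigl(e^{-i\psi}(-il\omega v+Mv)\cdot\bar v\bigr)\le\bigl(|\omega e^{-i\psi}+ae^{i\psi}|-\omega\sin\psi\bigr)|v|^2.
\]
The factor on the right is convex in $\omega\in[0,1]$. Its values at the end points are
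\[
a\quad\text{and}\quad\sqrt{(1-a)^2+4a\cos^2\psi}-\sin\psi.
\]
For $\cos\psi=\sqrt a/2$, the first equals $\sigma\cos\psi$. The second is then smaller than $\sigma\cos\psi$ if and only if $a-7/4<\sqrt{4-a}$, which holds by Assumption \ref{ass}. After decreasing $\psi$ slightly, both are at most $\sigma_0\cos\psi$ for some $\sigma_0<\sigma$. The claim follows by taking the real part of $e^{-i\psi}((\zeta+\nu S-E)v,v)$.
\end{proof}

The rapidly growing axisymmetric modes, in contrast, have almost real eigenvalues.

\begin{lem}\label{lem-axi}
For $\gamma>0$ there is $c_1$ such that
\[
\|(\zeta+\nu S-E)^{-1}|_{V_0}\|\le c_1(1+|\im\zeta|^{-1})
\]
whenever $0<\nu\le1$, $\re\zeta\ge\gamma$ and $|\im\zeta|\ge c_1\sqrt\nu$.
\end{lem}

\begin{proof}
Let $(\zeta+\nu S-E)v=f$ in $V_0$, and split $v=v_{\mathrm m}+v_\varphi e_\varphi$ into its meridional and swirl parts. This splitting reduces $S$, and the swirl part stays divergence free when multiplied by a function of $r$. Testing with $v$ and with $v_\varphi e_\varphi$ gives
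\[
\nu\|\nabla v\|^2\le6\|v\|^2+\|f\|\|v\|,\qquad \gamma\|v_\varphi\|\le2a\|v_{\mathrm m}\|+\|f\|.
\]
Now test with $v_{\mathrm m}+a^{-1}\omega v_\varphi e_\varphi$. The term with $M$ equals $4\re\int\omega v_\varphi\bar v_r$ and is real. The viscous term is real except for the part in which $\omega$ is differentiated. Since $\omega\ge0$, the imaginary part gives
\[
|\im\zeta|\,\|v_{\mathrm m}\|^2\le c(\nu\|\nabla v\|+\|f\|)\|v\|\le c(\sqrt\nu\|v\|+\|f\|)\|v\|.
\]
By the estimate for $v_\varphi$, either $\|v\|\le c\|f\|$ or $\|v\|\le c\|v_{\mathrm m}\|$. In the second case we obtain $|\im\zeta|\|v\|\le c(\sqrt\nu\|v\|+\|f\|)$, and the first term on the right can be absorbed if $c_1$ is large.
\end{proof}

\begin{lem}\label{lem-count}
Let $0<\sigma_1<\sigma$. There are $c_2,c_3>0$ such that, for small $\nu$, the number of eigenvalues of $(E-\nu S)|_{V_0}$ with real part greater than $\sigma_1$ lies between $c_2/\nu$ and $c_3/\nu$.
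\end{lem}

\begin{proof}
All operators are restricted to $V_0$. By the min-max principle and comparison with the Dirichlet Laplacian in the variables $(r,z)$, the $j$-th eigenvalue of $S$ is at least $cj$. For each $\gamma>0$ this yields the Hilbert--Schmidt estimate
\begin{equation}\label{eq-hs}
\|(\zeta+\nu S)^{-1}|_{V_0}\|_{\HS}^2=O(1/\nu),\qquad \re\zeta\ge\gamma.
\end{equation}
Since $\|E\|\le6$, the operator $T=(12+\nu S-E)^{-1}$ satisfies $\|T\|\le1$ and $\|T\|_{\HS}^2\le c_4/\nu$. By Weyl's inequality, the eigenvalues $\lambda$ of $E-\nu S$ obey
\begin{equation}\label{eq-weyl}
\sum|12-\lambda|^{-2}\le c_4/\nu.
\end{equation}
Those with $\re\lambda>\sigma_1$ lie in a fixed bounded set by Lemma \ref{lem-axi}, which proves the upper bound.

For the lower bound, fix $\sigma_2\in(\sigma_1,\sigma)$. For $0<\varepsilon\le1$ consider the self-adjoint operator
\[
H_\varepsilon v=-\nu Sv+\Pi\bigl(2\sqrt{a(\omega+\varepsilon)}\,(v_\varphi e_r+v_re_\varphi)\bigr).
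\]
Take a real $\chi_0\in C_c^\infty(\mathbb R^2)$ for which $\|\partial_r\chi_0\|/\|\partial_z\chi_0\|$ is small. Let $\chi$ be a translate of $\chi_0(\cdot/\ell)$ that is supported in a thin layer at the inner cylinder, where $\omega$ is close to $1$. The field $v=r^{-1}(\partial_z\chi\,(e_r+e_\varphi)-\partial_r\chi\,e_z)$ belongs to $V^1\cap V_0$, and
\[
(H_\varepsilon v,v)\ge4\int\sqrt{a\omega}\,v_r^2-O(\nu\ell^{-2})\|v\|^2,\qquad\|v\|^2=2\|v_r\|^2+\|v_z\|^2.
\]
Thus $(H_\varepsilon v,v)\ge\sigma_2\|v\|^2$, if we fix $\chi_0$ and the layer suitably and let $\ell$ be a large fixed multiple of $\sqrt\nu$. The layer contains $c_5/\nu$ such fields with disjoint supports, with $c_5$ independent of $\varepsilon$. By the min-max principle, for integers $n\ge2$,
\begin{equation}\label{eq-trace-sa}
\tr(12-H_\varepsilon)^{-n}\ge c_5\nu^{-1}(12-\sigma_2)^{-n}.
\end{equation}

Let $E_\varepsilon$ and $T_\varepsilon$ arise from $E$ and $T$ by replacing $\omega$ with $\omega+\varepsilon$ in $M$. Let $\Theta$ multiply the swirl component by $\sqrt{(\omega+\varepsilon)/a}$. Then
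\[
\Theta(E_\varepsilon-\nu S)\Theta^{-1}=H_\varepsilon+\nu F_\varepsilon,
\]
with a first order differential operator $F_\varepsilon$ that does not depend on $\nu$. The resolvent identity and $\|S^{1/2}(12-H_\varepsilon)^{-1}\|=O(\nu^{-1/2})$ give
\[
\|T-T_\varepsilon\|_{\HS}=O(\varepsilon\nu^{-1/2}),\qquad\|\Theta T_\varepsilon\Theta^{-1}-(12-H_\varepsilon)^{-1}\|_{\HS}=O_\varepsilon(1).
\]
Write the differences of the $n$-th powers as telescoping sums, and estimate in each term one further factor in the Hilbert--Schmidt norm. This yields
\[
\nu\,|\tr T^n-\tr(12-H_\varepsilon)^{-n}|\le O_n(\varepsilon)+O_{n,\varepsilon}(\sqrt\nu).
\]
Letting $\nu\to0$ and then $\varepsilon\to0$, we infer from \eqref{eq-trace-sa} that $\liminf\nu|\tr T^n|\ge c_5(12-\sigma_2)^{-n}$. On the other hand, if $N$ is the number to be estimated, Lidskii's theorem and \eqref{eq-weyl} give
\[
\nu|\tr T^n|\le\nu N+c_4(12-\sigma_1)^{2-n}.
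\]
For a large fixed $n$, these two estimates imply $\liminf\nu N>0$.
\end{proof}

\section{Transfer Functions and Coprime Factor Margins}\label{sec-transfer}

A stabilizing controller tolerates perturbations of the normalized coprime factors up to the size
\[
b(G,K)=\left\|\begin{bmatrix}I\\G\end{bmatrix}(X-YG)^{-1}\begin{bmatrix}X&-Y\end{bmatrix}\right\|_{H_\infty}^{-1};
\]
see \cite{McFG90,CurZ95}. Lemma \ref{lem-count} and the classical argument with Blaschke products, cf.\ \cite{FreL85}, show that this margin is exponentially small.

\begin{prop}\label{prop-margin}
There is $c>0$ such that for all large $R$, all $B$ and $C$ with $m$ inputs, which here may depend on $R$, and all stabilizing controllers,
\[
b(G,K)\le(1+\|B\|\|C\|)\,e^{-cR/m}.
\]
\end{prop}

\begin{proof}
Write $b=b(G,K)$ and let $\kappa$ be the vector of $m\times m$ minors of $[X\ \ {-Y}]$. The minors of $(X-YG)^{-1}[X\ \ {-Y}]$ form the vector $\kappa/h$, so that $|\kappa/h|\le b^{-m}$. As there are no closed-loop poles, $1/h$ is holomorphic in $\Czp$ and vanishes at the eigenvalues of $A_R$, with multiplicity. By Lemmas \ref{lem-axi} and \ref{lem-count}, at least $c_2R$ of these have the form $R\lambda$ with $\lambda$ in a fixed compact subset of $\Czp$. Dividing by their Blaschke product gives $|\kappa/h|\le b^{-m}e^{-cR}$ at $s=20R$. At this point $\|G\|\le\|B\|\|C\|$, and the Cauchy--Binet formula gives $1\le|\kappa/h|(1+\|G\|^2)^{m/2}$.
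\end{proof}

This limits the sufficient criterion used in \cite{Hei19,BenHW21}. To treat actual linearization errors, we need to know how $G$ depends on $R$. Let
\[
\Gamma(s,R)=sG(s,R),\quad\text{so that}\quad\Gamma(R\zeta,R\theta)=\zeta C(\zeta+\nu S-\theta E)^{-1}B.
\]
Let $P(s,R)$ be the vector of the $\binom{m+k}{m}$ maximal minors of $\left[\begin{smallmatrix}I\\ \Gamma\end{smallmatrix}\right]$. Up to signs, its components are $1$ and the minors of $\Gamma$ of all orders. By the Cauchy--Binet formula,
\begin{equation}\label{eq-cb}
h(s,R)=\kappa_K(s)\cdot P(s,R),
\end{equation}
where $\kappa_K$ is holomorphic in $\Czp$ and independent of $R$, and the dot is the bilinear product.

For $\re\zeta>6$, the resolvent $(\zeta-E)^{-1}$ is defined on each $V_l$, with norm at most $(\re\zeta-6)^{-1}$. The same bound holds for $(\zeta+\nu S-E)^{-1}$. Since $D(S)\cap V_l$ is dense in $V_l$, the latter resolvent converges strongly to the former as $\nu\to0$. Hence, for $0<\theta\le1$ and $\re\zeta>6$,
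\begin{equation}\label{eq-euler}
P(R\zeta,R\theta)\to P_\infty(\zeta/\theta)\quad\text{as }R\to\infty,
\end{equation}
where $P_\infty$ is formed in the same way from $\Gamma_\infty(\zeta)=\zeta C(\zeta-E)^{-1}B$.

\begin{dfn}
The pair $(B,C)$ is \emph{nondegenerate} if the components of $P_\infty$ are linearly independent functions. It is \emph{azimuthally finite} if, for some $l_0$, all $\Pi g_j$ or all $\Pi\tilde g_i$ lie in $\bigoplus_{|l|\le l_0}V_l$.
\end{dfn}

For example, axisymmetric actuators with arbitrary sensors are azimuthally finite. Nondegeneracy is generic, also among localized devices, provided that the sensors lie downstream of the actuators.

\begin{prop}\label{prop-generic}
Let $\Omega_B,\Omega_C\subset\Omega$ be open sets that both meet one circle $\{r=r_0,\ z=z_0\}$. Then the nondegenerate pairs form an open and dense subset of $L^2(\Omega_B;\mathbb R^3)^m\times L^2(\Omega_C;\mathbb R^3)^k$.
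\end{prop}

\begin{proof}
Let $d=\binom{m+k}m$. Nondegeneracy means that $\det(P_\infty(\zeta_i))_{i=1}^d\ne0$ for some $\zeta_1,\dots,\zeta_d$, which is an open condition. Fix distinct real $\zeta_i>6$. The determinant is a polynomial in the shapes, so for density it suffices to find one pair at which it is not zero.

Choose $0\le\beta\in C_c^\infty(\Omega_B)$ that is positive somewhere on the circle and zero on an arc of it in $\Omega_C$. Put
\[
\beta_i=(\zeta_i+\omega\partial_\varphi)^{-1}\beta=\int_0^\infty e^{-\zeta_it}\beta(r,\varphi-\omega t,z)\,\mathrm dt.
\]
On the arc, $\beta_i$ is a positive multiple of $e^{-\zeta_i\varphi/\omega(r_0)}$. So the $\beta_i$ are linearly independent on $\Omega_C$. The field $\lambda^{-1}\curl(\beta_i\sin(\lambda r)e_\varphi)\in V^1$ equals $\beta_i\cos(\lambda r)e_z+O(1/\lambda)$, also after applying $\partial_\varphi$. Since $Me_z=0$, the shapes $g_j=\beta\cos(j\lambda r)e_z$ satisfy
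\[
(\zeta_i-E)^{-1}\Pi g_j=\beta_i\cos(j\lambda r)e_z+O(1/\lambda)\quad\text{in }L^2.
\]
As $\lambda\to\infty$, the Gram matrix of these $dm$ fields over $\Omega_C$ tends to the positive definite matrix $\frac12\delta_{jj'}\int_{\Omega_C}\beta_i\beta_{i'}$. For large $\lambda$ we can therefore choose the sensors so that the $\Gamma_\infty(\zeta_i)$ are arbitrary prescribed real matrices. The minors of a matrix, together with $1$, are linearly independent polynomials in its entries. So a suitable choice makes the determinant nonzero.
\end{proof}

For degenerate pairs we have to eliminate linear relations among the minors. Let $\mathcal H=\{\varsigma^2:\re\varsigma>1\}$. A \emph{reduction} consists of a subvector $\hat P$ of $P$, with $d\ge1$ components, and a polynomially bounded holomorphic function $W\not\equiv0$ on $\mathcal H$ such that
\begin{equation}\label{eq-reduction}
W(s)P(s,R)=\Psi(s)\hat P(s,R)
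\end{equation}
for a holomorphic matrix $\Psi$ on $\mathcal H$ that is independent of $R$. The \emph{trivial} reduction is $\hat P=P$, $W=1$.

\begin{lem}\label{lem-reduction}
Every pair $(B,C)$ has a reduction such that a nonzero integer multiple of $W(s)$ is a Taylor coefficient at $R=0$ of the Wronskian $\det(\hat P,\partial_R\hat P,\dots,\partial_R^{d-1}\hat P)$.
\end{lem}

\begin{proof}
For $s=\varsigma^2\in\mathcal H$ and $\lambda\ge0$ we have
\[
|s+\lambda|=|\varsigma+i\sqrt\lambda|\,|\varsigma-i\sqrt\lambda|\ge\re\varsigma\,\max(|\varsigma|,\sqrt\lambda).
\]
Hence $\|(s+S)^{-1}\|\le1$ and $\|E(s+S)^{-1}\|=O(1/\re\varsigma)$. The Neumann series gives $P(s,R)=\sum_qR^qP_q(s)$ for $|R|<c\re\varsigma$, where each $P_q$ is holomorphic and polynomially bounded on $\mathcal H$.

Work over the field of meromorphic functions on $\mathcal H$. Let $q_1<\dots<q_d$ be the indices for which $P_q$ is not in the span of its predecessors. Choose $d$ components such that $W=\det(\hat P_{q_1},\dots,\hat P_{q_d})\not\equiv0$. Cramer's rule gives $WP_q=\Psi\hat P_q$ for all $q$, with one holomorphic $\Psi$. This proves \eqref{eq-reduction} for large real $s$, and for all $s$ by meromorphic continuation.

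By multilinearity, the Wronskian is the sum over all $n_1<\dots<n_d$ of
\[
\det(\hat P_{n_1},\dots,\hat P_{n_d})\prod_{i<j}(n_j-n_i)\,R^{\sum n_i-d(d-1)/2}.
\]
A nonzero term has $n_i\ge q_i$ for all $i$. So the lowest power of $R$ comes only from $(q_1,\dots,q_d)$.
\end{proof}

The next lemma shows that $W$ varies only on the scale $e^{\sqrt R}$. This will be negligible against the effect of the $c_2R$ unstable eigenvalues.

\begin{lem}\label{lem-W}
Let $W\not\equiv0$ be holomorphic and polynomially bounded on $\mathcal H$, and let $\mathcal D\subset\Czp$ be compact with nonempty interior. Then, for large $R$, the function $W$ has $O(\sqrt R)$ zeros in $R\mathcal D$, and $\max_{R\mathcal D}|W|\ge e^{-O(\sqrt R)}$.
\end{lem}

\begin{proof}
For suitable $c$ and $n$, the function $F(\varsigma)=c\,\varsigma^{-n}W(\varsigma^2)$ is bounded by $1$ in $\re\varsigma>1$. If $\varsigma^2\in R\mathcal D$, then $\re\varsigma-1$ and $|\varsigma|$ are both comparable to $\sqrt R$. The Blaschke condition $\sum(\re\varsigma-1)|\varsigma|^{-2}<\infty$ for the zeros of $F$ gives the first claim.

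The set of these $\varsigma$ contains a disc with radius comparable to $\sqrt R$. Fix $\varsigma_0$ with $F(\varsigma_0)\ne0$. The Green function of the half plane with pole at the centre of the disc is $O(1)$ on the boundary of the disc and at least $c/\sqrt R$ at $\varsigma_0$. If $\log|F|\le-t$ on the disc, the maximum principle thus gives $\log|F(\varsigma_0)|\le-ct/\sqrt R$. Hence $t=O(\sqrt R)$.
\end{proof}

\section{An Obstruction to Simultaneous Stabilization}\label{sec-simult}

The Riesz measure of a subharmonic function $w$ is $\Delta w/2\pi$. We will use the following compactness theorem.

\begin{thm}[{\cite[Thm.~4.1.9]{Hor83}}]\label{thm-compact}
Let $w^j$ be subharmonic functions on a domain that are locally uniformly bounded above. Then either $w^j\to-\infty$ locally uniformly, or a subsequence converges in $\Lloc$ to a subharmonic function $w$. Along this subsequence, $\limsup_j\sup_{\mathcal K}w^j\le\sup_{\mathcal K}w$ for every compact set $\mathcal K$.
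\end{thm}

Let $e\ge0$ be a measurable function. We call subharmonic functions $w_1,\dots,w_{2d-1}$ \emph{$e$-balanced} if, at almost every point, all of them are at least $-e$ and at most $d-1$ of them exceed $e$. The next two lemmas adapt the argument of \cite{EreS92,Ere02}.

\begin{lem}\label{lem-limit}
On a bounded domain $D$, let $w^j_1,\dots,w^j_{2d-1}$ be $e^j$-balanced, with $\|e^j\|_{L^1(D)}\to0$ and with bounded total Riesz masses. Along a subsequence, each $w_i^j$ converges almost everywhere to some $w_i\ge0$, and either $w_i\equiv+\infty$ or the convergence also holds in $\Lloc(D)$. If all $\Delta(w_i^j-w_{i'}^j)$ tend to zero as distributions on a subdomain $D'$, then at least $d$ of the $w_i$ vanish almost everywhere in $D'$.
\end{lem}

\begin{proof}
Write $w_i^j$ as the logarithmic potential of its Riesz measure plus a harmonic function. The potentials are relatively compact in $L^1(D)$. Since $w_i^j\ge-e^j$, the negative parts of the harmonic functions are bounded in $L^1(D)$. By the mean value property, the harmonic functions are locally uniformly bounded below. By Harnack's principle, a subsequence of them converges locally uniformly, possibly to $+\infty$. Passing to a further subsequence, along which also $e^j\to0$ almost everywhere, gives the first claim.

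At almost every point, at most $d-1$ of the $w_i$ are positive. Hence there is a set $I$ of $d$ indices such that the $w_i$, $i\in I$, vanish together on a subset of $D'$ of positive measure. Their differences are harmonic in $D'$, and thus zero. At almost every point one of these $d$ functions vanishes. So all of them do.
\end{proof}

\begin{lem}\label{lem-mass}
Let $w_1,\dots,w_{2d-1}$ be $e$-balanced on a bounded domain $D$ and have the same finite Riesz measure $\rho$. If $\DD(\zeta,2r)\subset D$, then $r^2\rho(\DD(\zeta,r))\le c\|e\|_{L^1(D)}$, where $c$ depends only on $d$.
\end{lem}

\begin{proof}
We claim that for each $\varepsilon>0$ there is $c_\varepsilon$ with
\begin{equation}\label{eq-doubling}
\rho(\DD(\zeta,r))\le\varepsilon\rho(\DD(\zeta,2r))+c_\varepsilon r^{-2}\|e\|_{L^1(D)}.
\end{equation}
By scaling, we may take $r=1$ and $D=\DD(0,2)$. If the claim fails, then after normalization there is a sequence with $\rho^j(\DD(0,1))=1$, $\rho^j(D)\le1/\varepsilon$ and $\|e^j\|_{L^1}\to0$. By Lemma \ref{lem-limit}, some $w_i^j$ tends to zero in $\Lloc(D)$ along a subsequence. Then $\rho^j(\DD(0,1))\to0$, which is a contradiction.

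Let $\Phi<\infty$ be the supremum of $r^2\rho(\DD(\zeta,r))$ over all discs with $\DD(\zeta,2r)\subset D$. Each such disc is covered by an absolute number $n_1$ of discs of radius $r/4$ with centres in it. Applying \eqref{eq-doubling} to these gives $\Phi\le n_1(4\varepsilon\Phi+16c_\varepsilon\|e\|_{L^1(D)})$. Now take $\varepsilon=1/(8n_1)$.
\end{proof}

\begin{cor}\label{cor-potential}
Let $Q$ be an open rectangle that is symmetric about the real axis, and let $w_1^j,\dots,w^j_{2d-1}$ be $e^j$-balanced on $Q$ with $e^j\to0$ in $\Lloc(Q)$. Suppose that $w_i^j$ has the Riesz measure $\rho^j+\rho_i^j$, where both parts are nonnegative, the masses $\rho_i^j(Q)$ are bounded, and $\rho_i^j$ is supported within distance $o(1)$ of the real axis. Then $\min_i\rho_i^j(\mathcal K)\to0$ for every compact $\mathcal K\subset Q$.
\end{cor}

\begin{proof}
The logarithmic potentials $U_i^j$ of the $\rho_i^j$ are bounded in $L^1(Q)$. The functions $w_i^j-U_i^j$ have the common Riesz measure $\rho^j$ and are $(e^j+\sum_i|U_i^j|)$-balanced. By Lemma \ref{lem-mass}, the $\rho^j$ are locally uniformly bounded.

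Given any subsequence, we can thus apply Lemma \ref{lem-limit} on a smaller symmetric rectangle that contains $\mathcal K$. At least $d$ of the limits vanish in its upper half, and at least $d$ in its lower half. As there are only $2d-1$ of them, one vanishes almost everywhere in the whole rectangle. The corresponding Riesz measures tend to zero on $\mathcal K$.
\end{proof}

We return to the Oseen system. Let $\gamma\in(\sigma_0,\sigma)$ and $\zeta_0\ge20$ be given. Choose $\sigma_1\in(\gamma,\sigma)$ and $\theta_*\in(3/4,1)$ with $\theta_*\sigma_1>\gamma$, and put
\[
J=[\theta_*,1],\quad Q=\{\gamma<\re\zeta<\zeta_0+1,\ |\im\zeta|<\tau\},\quad\mathcal D=\overline{\DD(\zeta_0,\tau/2)}.
\]
Here $\tau\in(0,1)$ is so small that $\overline Q\subset\Sigma$. For a given reduction we write
\[
f(\zeta,\theta)=\hat P(R\zeta,R\theta)\in\mathbb C^d.
\]

\begin{prop}\label{prop-key}
For every pair $(B,C)$ and every reduction, there is $c_0>0$ such that the following holds for all large $R$, all controllers and all $\zeta_*\in\mathcal D$. If $\theta_1,\dots,\theta_{2d-1}\in J$ and the closed loop has at most $c_0R$ poles in $RQ$ at each of the Reynolds numbers $R\theta_i$, then
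\[
|\det(f(\zeta_*,\theta_i))_{i\in I}|\le e^{-c_0R}
\]
for some set $I$ of $d$ indices.
\end{prop}

\begin{proof}
Put $f_i=f(\cdot,\theta_i)$ and $D_I=\det(f_i)_{i\in I}$. If the claim is false, there is a sequence $R\to\infty$, with corresponding controllers, $\zeta_*$ and $\theta_i$, such that each closed loop has $o(R)$ poles in $RQ$ and
\begin{equation}\label{eq-contra}
|D_I(\zeta_*)|\ge e^{-o(R)}\quad\text{for all }I.
\end{equation}
We suppress the index of the sequence.

\emph{Step 1: the open loop.} Since $\zeta+\nu S-\theta E=\theta(\zeta/\theta+(\nu/\theta)S-E)$, the results of Section \ref{sec-spectrum} apply uniformly for $\theta\in J$. Let $\rho_i$ be $1/R$ times the counting measure of the eigenvalues of $\theta_iE-\nu S$ in $Q$. All of them are axisymmetric by Lemma \ref{lem-nonaxi}. By Lemmas \ref{lem-axi} and \ref{lem-count}, $\rho_i$ has bounded mass and is supported within $O(\sqrt\nu)$ of the real axis. Since $\theta_*\sigma_1>\gamma$ and all real parts are at most $6$, there is a fixed compact $\mathcal K\subset Q$ with
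\begin{equation}\label{eq-mass}
\rho_i(\mathcal K)\ge c_2\theta_*\quad\text{for all }i.
\end{equation}
Moreover, by Lemmas \ref{lem-nonaxi} and \ref{lem-axi} and the resolvent bound for $\re\zeta>6$, the $f_i$ are eventually holomorphic and uniformly bounded on each compact subset of the \emph{connected} open set $Q^\circ=Q\setminus(\gamma,6]$.

\emph{Step 2: an estimate across the real axis.} On $V_0$, put $T_i(\zeta)=\theta_iE(\zeta+\nu S)^{-1}$, and let $\Delta_i=\det_2(I-T_i)$ be the regularized determinant. By \eqref{eq-hs}, we have $\|T_i\|_{\HS}^2=O(R)$ on $Q$. Carleman's inequalities \cite[Sec.~XI.6]{DunS63},
\[
|{\det}_2(I-T)|\le e^{\|T\|_{\HS}^2/2},\qquad\|{\det}_2(I-T)(I-T)^{-1}\|\le e^{(1+\|T\|_{\HS}^2)/2},
\]
together with Lemma \ref{lem-nonaxi}, show that $\Delta_i$ and $\Delta_i^mf_i$ are holomorphic and bounded by $e^{O(R)}$ on $Q$. Since $\|T_i(\zeta_0)\|\le1/2$, the product formula for $\det_2$ gives $|\Delta_i(\zeta_0)|\ge e^{-O(R)}$. By Theorem \ref{thm-compact}, the functions $R^{-1}\log|\Delta_i|$ are relatively compact in $\Lloc(Q)$.

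It follows that $R^{-1}\log^+|f_i|$ is locally uniformly integrable. It tends to zero pointwise on $Q^\circ$, and hence
\begin{equation}\label{eq-f}
R^{-1}\log^+|f_i|\to0\quad\text{in }\Lloc(Q).
\end{equation}
Next, apply Theorem \ref{thm-compact} to $R^{-1}\log|D_I|$ on $Q^\circ$. By \eqref{eq-contra}, no subsequence tends to $-\infty$, and every limit is a nonpositive subharmonic function with maximum $0$ on $\mathcal D$. By the maximum principle, every limit is zero. On all of $Q$, the functions $R^{-1}\log|D_I\prod_{i\in I}\Delta_i^m|$ are subharmonic and bounded above, and by the preceding observations no subsequence of them tends to $-\infty$. So $R^{-1}\log|D_I|$ is relatively compact in $\Lloc(Q)$, and therefore
\begin{equation}\label{eq-D}
R^{-1}\log|D_I|\to0\quad\text{in }\Lloc(Q).
\end{equation}

\emph{Step 3: the closed loop.} By \eqref{eq-cb} and \eqref{eq-reduction},
\[
h_i(\zeta):=W(R\zeta)\,h(R\zeta,R\theta_i)=\kappa(\zeta)\cdot f_i(\zeta),
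\]
where the vector $\kappa\not\equiv0$ is holomorphic on $Q$ and the same for all $i$. Let $N_i$ be the monic polynomial whose roots are the zeros of $W(R\,\cdot)$ in $Q$ and the rescaled closed-loop poles in $Q$, with multiplicities added. Its degree is $o(R)$ by Lemma \ref{lem-W}, so that
\begin{equation}\label{eq-N}
R^{-1}\log|N_i|\to0\quad\text{in }L^1(Q).
\end{equation}
By the definition of closed-loop poles, $N_i/h_i$ is holomorphic on $Q$, and its zeros are exactly the eigenvalues of $\theta_iE-\nu S$. Hence
\[
w_i=R^{-1}\log\bigl(|\kappa|\,|N_i/h_i|\bigr)
\]
is subharmonic with Riesz measure $\rho+\rho_i$, where $\rho$ is the Riesz measure of $R^{-1}\log|\kappa|$.

Let $\Phi=\max(1,|f_1|,\dots,|f_{2d-1}|)$. The Cauchy--Schwarz inequality and Cramer's rule give
\[
|h_i|\le|\kappa|\Phi,\qquad|\kappa|\,|D_I|\le d\,\Phi^{d-1}\max_{i\in I}|h_i|.
\]
Define
\[
e=R^{-1}\Bigl(\log d+d\log\Phi+\sum_I\bigl|\log|D_I|\bigr|+\sum_i\bigl|\log|N_i|\bigr|\Bigr).
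\]
The first inequality gives $w_i\ge-e$, and the second gives $\min_{i\in I}w_i\le e$ for every $I$. So the $w_i$ are $e$-balanced, and $e\to0$ in $\Lloc(Q)$ by \eqref{eq-f}--\eqref{eq-N}. Corollary \ref{cor-potential} now contradicts \eqref{eq-mass}.
\end{proof}

\begin{rem}
The controller enters only through $\kappa$. Its order may be arbitrary, because Lemma \ref{lem-mass} bounds $\rho$ without any a priori information on $\kappa$.
\end{rem}

\section{Perturbed Linearization and Loss of Stability}\label{sec-main}

We need a standard estimate for sublevel sets.

\begin{lem}\label{lem-sublevel}
Let $\mathcal K$ be a compact subset of an open disc $U$. There is $c_6$ with the following property. If $F$ is holomorphic on $U$, $|F|\le1$, and $\max_{\mathcal K}|F|\ge e^{-\Lambda}$ with $\Lambda\ge1$, then for $0<t<e^{-c_6\Lambda}$ the set $\{\theta\in\mathcal K:|F(\theta)|\le t\}$ is covered by at most $c_6\Lambda$ discs of radius $3t^{1/(c_6\Lambda)}$.
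\end{lem}

\begin{proof}
By Jensen's formula, $F$ has at most $c_6\Lambda$ zeros $\theta_j$ in an intermediate disc. Dividing by their Blaschke product for that disc and applying Harnack's inequality gives $|F(\theta)|\ge e^{-c_6\Lambda}\prod_j|\theta-\theta_j|$ on $\mathcal K$. If $|F(\theta)|\le t$, then one of the factors is at most $(te^{c_6\Lambda})^{1/(c_6\Lambda)}$.
\end{proof}

Fix $\gamma\in(0,\sigma)$. For a controller $K$ and $c>0$, let
\[
Z_c(K)=\{R>0:\text{the closed loop at $R$ has at most $cR$ poles with }\re s>\gamma R\}.
\]
This set contains every Reynolds number at which $K$ is stabilizing. The following theorem is our main result.

\begin{thm}\label{thm-main}
Let Assumption \ref{ass} hold, and fix $(B,C)$ and $\gamma\in(0,\sigma)$. There are constants $c,R_0,n_0>0$ such that the following holds for every controller $K$ and every $R\ge R_0$.
\begin{enumerate}
\item[(a)] If $(B,C)$ is nondegenerate, then $Z_c(K)\cap[R,2R]$ is covered by $n_0$ intervals of length $e^{-cR}$.
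\item[(b)] If $(B,C)$ is azimuthally finite, then $Z_c(K)\cap[R,2R]$ is covered by intervals of total length at most $e^{-c\sqrt R}$. Moreover, there is a set $\mathcal E$ of finite measure, independent of $K$, such that $Z_c(K)$ does not contain $[R-e^{-cR},R+e^{-cR}]$ unless $R\in\mathcal E$.
\end{enumerate}
\end{thm}

\begin{proof}
Increasing $\gamma$ enlarges $Z_c(K)$, so we may assume $\gamma>\sigma_0$. Decreasing $c$ weakens all claims. Since $[R,2R]$ is covered by a bounded number of dilates of $J$, for the covering statements it suffices to consider
\[
Z'=\{\theta\in J:R\theta\in Z_c(K)\}.
\]
For (a), we take $\zeta_0=20$ and the trivial reduction. For (b), we take $\zeta_0=2l_0+20$ and the reduction from Lemma \ref{lem-reduction}. Let $c\le c_0$, with $c_0$ from Proposition \ref{prop-key}. For $\theta\in Z'$, the closed loop at $R\theta$ then has at most $c_0R$ poles in $RQ$.

\emph{Step 1: covering by sublevel sets.} Let $\zeta_*\in\mathcal D$ and $t=e^{-c_0R/d}$. Choose $\theta_1,\theta_2,\dots\in Z'$ successively, for as long as possible, such that $f(\zeta_*,\theta_j)$ has distance greater than $t$ from the span of any set of at most $d-1$ of its predecessors. Any $d$ of the chosen vectors have a determinant of modulus greater than $t^d=e^{-c_0R}$. By Proposition \ref{prop-key}, the process stops after at most $2d-2$ steps. Then each $f(\zeta_*,\theta)$ with $\theta\in Z'$ is within distance $t$ of one of at most $4^d$ proper subspaces of $\mathbb C^d$. Hence there is a set $\Xi$ of at most $4^d$ unit vectors with
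\begin{equation}\label{eq-cover}
Z'\subset\bigcup_{\xi\in\Xi}\{\theta\in J:|\xi\cdot f(\zeta_*,\theta)|\le t\}.
\end{equation}

\emph{Step 2: proof of (a).} Take $\zeta_*=20$ and $U=\DD(1,1/2)$. For $\theta\in U$, $l\ge0$ and $v\in V_l\cap D(S)$,
\[
((20+\nu S-\theta E)v,v)=20\|v\|^2+\nu\|\nabla v\|^2+i\theta l\int\omega|v|^2-\theta(Mv,v).
\]
After multiplication by $e^{-i\pi/3}$, the real part is at least $(10-9)\|v\|^2$. For $l<0$ we multiply by $e^{i\pi/3}$. Thus $f(20,\cdot)$ is holomorphic and bounded on $U$, uniformly in $R$.

By nondegeneracy and analyticity, there are $d$ points $\theta\in J$ at which the vectors $P_\infty(20/\theta)$ form a basis. By \eqref{eq-euler}, $\max_J|\xi\cdot f(20,\cdot)|$ is bounded away from zero, uniformly for unit vectors $\xi$ and large $R$. After division by a constant, Lemma \ref{lem-sublevel} applies with $\Lambda=O(1)$. Together with \eqref{eq-cover}, it covers $Z'$ by a bounded number of exponentially short intervals. This proves (a).

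\emph{Step 3: the first claim of (b).} Now only the spaces $V_l$ with $|l|\le l_0$ contribute to $\Gamma$, and on them $\|E\|\le l_0+6$. By the choice of $\zeta_0$, the function $f(\zeta_*,\cdot)$ is holomorphic and uniformly bounded on $U=\DD(0,2)$ for all $\zeta_*\in\mathcal D$. By Lemma \ref{lem-W} we can choose $\zeta_*$, depending on $R$ but not on $K$, with $|W(R\zeta_*)|\ge e^{-O(\sqrt R)}$.

Let $\Wr(\theta)$ be the Wronskian of $f(\zeta_*,\cdot)$. By Lemma \ref{lem-reduction}, one of its Taylor coefficients at $0$ has modulus at least $|W(R\zeta_*)|$. The Wronski matrix is bounded for $|\theta|\le1$, so its determinant is at most a constant times its smallest singular value. Cauchy's estimates therefore give, for every unit vector $\xi$,
\begin{equation}\label{eq-wr}
e^{-O(\sqrt R)}\le\max_{|\theta|\le1}|\Wr(\theta)|\le O(1)\max_{|\theta|\le3/2}|\xi\cdot f(\zeta_*,\theta)|.
\end{equation}
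So Lemma \ref{lem-sublevel} applies with $\Lambda$ a multiple of $\sqrt R$. Together with \eqref{eq-cover}, it covers $Z'$ by $O(\sqrt R)$ intervals of length $e^{-c_7\sqrt R}$.

\emph{Step 4: the second claim of (b).} Put $\delta=t^{1/d}$. Suppose that $\theta_0\in J$ and that $Z'$ contains $J\cap[\theta_0-\delta,\theta_0+\delta]$. By \eqref{eq-cover}, for some unit vector $\xi$ the function $F=\xi\cdot f(\zeta_*,\cdot)$ satisfies $|F|\le t$ on a subset of this interval of measure at least $4^{-d}\delta$. This subset contains $d$ points whose mutual distances are at least $c_8\delta$. For $j<d$, the divided differences of $F$ of order $j$ at these points are $O(t\delta^{-j})=O(\delta)$, and they differ from $F^{(j)}(\theta_0)/j!$ by $O(\delta)$. Hence $|\Wr(\theta_0)|\le c_9\delta$.

The set $\mathcal E_R$ of all $\theta_0\in J$ that satisfy this last inequality does not depend on $K$. By \eqref{eq-wr} and Lemma \ref{lem-sublevel}, applied to $\Wr$ on $\DD(0,3/2)$, its measure is at most $e^{-c_{10}\sqrt R}$. Put $R_j=\theta_*^{-j}$ and $\mathcal E=\bigcup_jR_j\mathcal E_{R_j}$, with the union over all large $j$. This set has finite measure, and the intervals $R_jJ$ cover a half line. The claim follows for $c<c_0/d^2$ and large $R_0$.
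\end{proof}

In terms of linearization errors, the theorem reads as follows.

\begin{cor}\label{cor-error}
Let Assumption \ref{ass} hold. Let $(B,C)$ be nondegenerate, or let $(B,C)$ be azimuthally finite and $R\notin\mathcal E$. If $R$ is large, then for every controller there is a Couette flow $v_\infty+\delta_v$ whose Oseen system it does not stabilize, with
\[
\|\delta_v\|_{C^n(\overline\Omega)}=O_n(e^{-cR})\quad\text{for all }n.
\]
In the nondegenerate case, at least $e^{cR}$ controllers are needed if almost every Reynolds number in $[R,2R]$ is to be stabilized by one of them.
\end{cor}

\begin{proof}
The theorem provides $R'\notin Z_c(K)$ with $|R'-R|\le(n_0+1)e^{-cR}$. Take $\delta_v=(R'-R)r\omega e_\varphi$. The last claim follows from (a) by comparing lengths.
\end{proof}

\begin{rem}
Part (b) also holds for Dirichlet boundary control with finitely many smooth profiles that have zero total flux and finitely many azimuthal modes. Subtracting a divergence free extension gives $G(s,R)=C(s-A_R)^{-1}(B_0+RB_1+sB_2)+D_0$, with a matrix $D_0$ and bounded $B_i$ that map into finitely many $V_l$. One takes $\Gamma=G$ instead of $sG$, so that
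\[
\Gamma(R\zeta,R\theta)=C(\zeta+\nu S-\theta E)^{-1}(\nu B_0+\theta B_1+\zeta B_2)+D_0.
\]
The proofs of Lemma \ref{lem-reduction}, Proposition \ref{prop-key} and part (b) then apply unchanged.
\end{rem}

Theorem \ref{thm-main} would say little if a fixed set of devices could not stabilize the flow at large Reynolds numbers at all. Our last result excludes this explanation.

\begin{prop}\label{prop-stabilizable}
Let $m,k\ge30$ and $0<\eta<1$. For almost every $(\mu,L)$ that satisfies Assumption \ref{ass}, there is a nondegenerate pair $(B,C)$ such that, for almost every $R>0$, some finite-dimensional controller exponentially stabilizes $(A_R,B,C)$.
\end{prop}

\begin{proof}
We split $V^0$ into the invariant blocks $V_{l,n}$ of fields whose components are proportional to $e^{i(l\varphi+\alpha z)}$, $\alpha=2\pi n/L$, and we bound the geometric multiplicities. On one block, the eigenvalue problem is a first order system of ordinary differential equations for $(v_r,v_\varphi,v_z,p,\partial_rv_\varphi,\partial_rv_z)$. Since $v(\eta)=0$, a block contributes at most $3$.

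\emph{Step 1: the Stokes operator.} Regard $\alpha>0$ as a continuous parameter; its sign is irrelevant by reflection in $z$. Let $v_{\mathrm h}$ and $\nabla_{\mathrm h}$ be the horizontal parts of $v$ and $\nabla$. The substitution $v_z=w/\alpha$ makes the divergence constraint independent of $\alpha$. The eigenvalues of $S$ on the block are $\alpha^2+\beta$, where $\beta$ is an eigenvalue of the form $\|\nabla_{\mathrm h}v_{\mathrm h}\|^2+\alpha^{-2}\|\nabla_{\mathrm h}w\|^2$ relative to $\|v_{\mathrm h}\|^2+\alpha^{-2}\|w\|^2$. By analytic perturbation theory \cite[Ch.~VII]{Kat76}, they form countably many analytic branches on $\alpha>0$. Along a branch with $\|v\|=1$, the quotient $x=\beta/\alpha^2$ satisfies
\[
\alpha x'=-2\alpha^{-2}\|\nabla_{\mathrm h}v_z\|^2-2x\|v_{\mathrm h}\|^2.
\]
So $x$ decreases. Suppose that its limit is positive. For each $\alpha\ge1$, either $\|\nabla_{\mathrm h}v_z\|^2\ge\beta/2$, or
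\[
\beta/2\le\|\nabla_{\mathrm h}v_{\mathrm h}\|^2\le c(\alpha^2+\beta)\|v_{\mathrm h}\|.
\]
Here we integrated by parts and used the $H^2$ estimate for the Stokes problem. This estimate is uniform for periods in $[\pi,2\pi]$, and every $\alpha\ge1$ is a wave number for such a period. In both cases $\alpha x'$ is bounded above by a negative constant, which is impossible for $x\ge0$. Thus each branch is $\alpha^2(1+o(1))$ as $\alpha\to\infty$.

For $n=0$, the eigenvalues do not depend on $L$. Branches with $|n|\ne|n'|$ are therefore different analytic functions of $L$. We fix $L$ outside a countable set, so that any two blocks with $|n|\ne|n'|$ have disjoint Stokes spectra.

\emph{Step 2: the Oseen operator.} On a block, $S$ has $O(\sqrt\Lambda)$ eigenvalues below $\Lambda$, and thus arbitrarily long spectral gaps. The operator $RE$ is bounded there and polynomial in $(R,\mu)$. For $(R,\mu)\in[0,R_1]\times[0,1]$ with any $R_1\ge1$, a long gap separates a finite part of the spectrum of $A_R$ that contains all eigenvalues with nonnegative real part. The characteristic polynomial of this part is analytic in $(R,\mu)$.

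Consider the resultant of these polynomials for two blocks. If $|n|\ne|n'|$, it is nonzero at $R=0$ by Step 1. If $|l-l'|\ge5$, it is nonzero at $R=\mu=1$, because there $\omega=1$ and $a=-1$, so that the eigenvalues on $V_l$ satisfy $|\im\lambda+l|\le2$. In both cases the resultant is nonzero almost everywhere. Hence, for almost every $(R,\mu)$, an eigenvalue with $\re\lambda\ge0$ belongs to at most $2\cdot5$ blocks and has geometric multiplicity at most $30$.

\emph{Step 3: the devices.} Fix $\mu$ such that this bound holds for almost every $R$. Draw the shapes independently from a Gaussian measure with full support in $L^2(\Omega;\mathbb R^3)$. For each such $R$, the Hautus test at the finitely many eigenvalues with $\re\lambda\ge0$ fails only on the zero set of a nonzero polynomial in finitely many linear functionals of the shapes. So it holds almost surely. By Fubini's theorem, almost every pair $(B,C)$ makes the system stabilizable and detectable for almost every $R$. By Proposition \ref{prop-generic}, one of these pairs is nondegenerate. A stabilizable and detectable system with bounded $B$ and $C$ of finite rank admits a finite-dimensional stabilizing controller; see \cite[Chs.~5 and 9]{CurZ95}.
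\end{proof}

\section{Conclusion}

We have bounded from above the linearization error that linear time-invariant feedback can compensate in Taylor--Couette flows that satisfy Assumption \ref{ass}. For fixed generic actuators and sensors, a controller may exist at almost every Reynolds number, and yet each controller works only in boundedly many exponentially short windows. The coprime factor margin behind \cite{Hei19,BenHW21} is exponentially small here, and Theorem \ref{thm-main} shows that no other linear time-invariant design escapes an exponentially small tolerance.

The results are asymptotic, and the constants, which come from compactness arguments, are not explicit. We have not proved a matching lower bound on the length of the windows. Pairs $(B,C)$ that are neither nondegenerate nor azimuthally finite are covered by Proposition \ref{prop-margin}, but not by Theorem \ref{thm-main}.

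Our theorem does not apply to controllers that are time-varying or nonlinear, for example because they estimate the Reynolds number, nor to devices that change with the Reynolds number. It remains to be understood how much robustness these options recover. It also remains open whether the cylinder wake of \cite{Hei19}, for which the required spectral information is not available, behaves in the same way.

\end{document}
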